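# Three Moment Approximations for Balancing Revenues and Repair Costs under Partial Information

Claude

*Autonomous unpublished manuscript*

We study when a company should withdraw a product sold with warranty while it learns the probabilities of $n$ independent failure types. Beliefs are beta distributed, demands are positive and deterministic, and the horizon is finite. For this model, Ding, Rusmevichientong and Topaloglu (2014) approximate the value functions to within $O(\sqrt m)$ when all demands are multiplied by $m$. We reduce the error to $O(1/\sqrt m)$, using only the first three moments of the belief about the repair cost and two scalar recursions. The rate is uniform over the states at which the variability of the repair cost is bounded away from zero, and at all states the error stays bounded as $m$ grows. For a given largest repair cost, the constants do not depend on $n$. A threshold policy with a closed form decision rule has the same guarantee on its loss in Bayesian expected profit. We also show that no value function approximation based only on these three moments has a better worst case rate.

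*Key words:* optimal stopping; Bayesian learning; warranty; Stein's method; Edgeworth expansion

## 1. Introduction

We study a company that sells a product under warranty before it knows how reliable the product is. Each sale brings revenue and a liability for repairs. Returned units reveal how often the different failures occur, and the company may use this information to withdraw the product. Ding et al. (2014) model the decision as a dynamic program with one state coordinate for each failure type. They bound its value functions from below by ignoring future learning and from above by decomposition. Their Proposition 7 shows that the lower bound is within $O(\sqrt m)$ of the value function when demands are scaled by $m$.

This guarantee is least informative where the decision is hardest. Near break even, the value function is itself of order $\sqrt m$. Two situations show what a better approximation has to capture.

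**Example 1: Many Comparable Components.** A handset has $n$ components with equal repair costs and equal estimated failure probabilities, and the estimates put it at break even. Before the last time period, the lower bound of Ding et al. (2014) assigns no value to the option to continue. Their upper bound asymptotically overstates this value by a factor of $\sqrt n$, because it ignores that independent estimation errors partly cancel.

**Example 2: Infrequent Failures.** A service contract covers failures that have small probabilities, so the belief about the repair cost is skewed. A normal approximation accounts for the cancellation in the first example. However, it can leave an error that does not disappear as demand grows.

Our contributions are as follows. All results are for the model of Ding et al. (2014) with positive demands. We first give a scalar Gaussian recursion whose error has an explicit bound that does not depend on the state, on $n$ or on $m$ (Proposition 1). We then add a skewness correction and bound the error that remains (Proposition 2). The corrected approximation yields a threshold policy whose loss satisfies the same bound (Proposition 3). At any fixed state with some remaining uncertainty, the error and the loss are both $O(1/\sqrt m)$. The decisions after the first one lose only $O(1/m)$, and each round of exact policy improvement gains another factor of $\sqrt m$ (Propositions 4 and 5). The dependence of the constants on the horizon is polynomial for stationary demand and a fixed warranty duration. Finally, we find the exact leading terms of the gaps of the two earlier bounds at break even (Proposition 6), and we show that the rate $1/\sqrt m$ is the best possible for value function approximations that use three moments (Proposition 7).

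Section 2 reviews related work and Section 3 states the model. Section 4 analyzes one update of the beliefs. Section 5 gives the Gaussian approximation, and Section 6 gives the correction and the policy. Section 7 studies tightness and Section 8 concludes.

## 2. Literature Review

Three streams of work bear on our results. The first concerns Bayesian stopping. The model, its optimality equation and the scaling regime are due to Ding et al. (2014), and we know of no later improvement of their $O(\sqrt m)$ guarantee. Replacing Bernoulli learning by a Gaussian stopping problem is a classical idea, used by Chernoff and Ray (1965) for one unknown defect probability. Kolodko and Schoenmakers (2006) study policy improvement for stopping problems. Belomestny (2011) bounds the loss of a stopping rule by combining the error in the continuation value with the probability of being near the boundary. We use this idea in Proposition 4.

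The second stream develops Gaussian approximations of large scale decision problems. Hirano and Porter (2023) and Che and Namkoong (2023) derive Gaussian limits of batched experiments. For Lipschitz policies under an overlap condition, the latter obtain a distributional error of order $m^{-1/2}$ with a constant exponential in the horizon. On our profit scale, this order corresponds to an $O(1)$ error. Yan et al. (2024) study restless bandits whose fluid relaxation has a unique solution, and they reduce a total gap of square root order to a polylogarithmic one. Like theirs, our first approximation combines a Wasserstein bound with Lipschitz value functions. These papers treat other models and reach the scale of our Proposition 1, while our corrected approximation gains a further factor of $\sqrt m$. Park and Yoshida (2023) propagate higher order expansions backward in time to evaluate statistics under a given batched bandit algorithm. We expand the optimal value, so we also have to control the movement of the stopping boundary.

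The third stream is Stein's method. We use its standard tools, including the concentration inequality approach, from Chen et al. (2011). Fulman and Goldstein (2010) give a normal approximation for the Pólya urn, and Goldstein and Reinert (2013) give a Stein identity for the beta binomial distribution. El Karoui and Jiao (2009) derive the third moment correction for the expected positive part of a sum of independent variables. Fang and Liu (2022) obtain Edgeworth expansions by Stein's method. Our Lemma 2 is a result of the same type. It differs in that it covers beta binomial counts and includes the random change in the posterior variance, uniformly in the number of failure types.

## 3. Problem Formulation

We follow Ding et al. (2014). The time periods are $0,1,\ldots,\tau$, and the demand at time period $t$ is a positive integer $D_t$. A sold unit earns $r\in\mathbb R$ and is covered for $K$ time periods. A failure of type $i$ costs $c_i>0$. The number of covered units at time period $t$ is $W_t=\sum_{\ell=0}^t\mathbf 1(t-\ell<K)D_\ell$. We let

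$$M_t=\sum_{\ell=0}^{t-1}W_\ell,\qquad \lambda_t=\frac{M_t}{M_{t+1}},\qquad \rho_t=\sqrt{1-\lambda_t},\qquad R_t=\sum_{\ell=t}^\tau D_\ell,\qquad R=R_1 .$$

### 3.1. Learning Dynamics

In state $\boldsymbol\theta\in[0,1]^n$ at time period $t\geq1$, the failure probabilities $P_i$ are independent and beta distributed with parameters $(\theta_iM_t,(1-\theta_i)M_t)$. We take $P_i=\theta_i$ when $\theta_i\in\{0,1\}$. Given these probabilities, the failure counts $Y_i$ are independent and binomial with parameters $(W_t,P_i)$. The next state is

$$\tilde{\boldsymbol\theta}=\lambda_t\boldsymbol\theta+(1-\lambda_t)\boldsymbol Y/W_t. \tag{1}$$

Let $k_i=Kc_i$ and $\bar k=\max_ik_i$. Define the expected margin and the variability of the repair cost by

$$x(\boldsymbol\theta)=r-\sum_ik_i\theta_i,\qquad \sigma(\boldsymbol\theta)^2=\sum_ik_i^2\theta_i(1-\theta_i).$$

We also let

$$s_t(\boldsymbol\theta)=\frac{\sigma(\boldsymbol\theta)}{\sqrt{M_t+1}},\qquad g_t(\boldsymbol\theta)=\frac{\sum_ik_i^3\theta_i(1-\theta_i)(1-2\theta_i)}{(M_t+2)\,\sigma(\boldsymbol\theta)^2},\qquad \varepsilon_t(\boldsymbol\theta)=\frac{\bar k}{M_t\,s_t(\boldsymbol\theta)}.$$

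The cost $\sum_ik_iP_i$ has variance $s_t^2$ and third central moment $2g_ts_t^2$. The quantity $\varepsilon_t$ compares the effect of one failure on our estimate with the remaining uncertainty, and it is the small parameter in our analysis. Note that $|g_t|\le\bar k/M_t=s_t\varepsilon_t$.

### 3.2. Dynamic Program

With $V_{\tau+1}=0$, the optimality equation of Ding et al. (2014) is

$$Q_t(\boldsymbol\theta)=D_t\,x(\boldsymbol\theta)+\mathbb E\{V_{t+1}(\tilde{\boldsymbol\theta})\},\qquad V_t(\boldsymbol\theta)=[Q_t(\boldsymbol\theta)]^+ . \tag{2}$$

It is optimal to continue when $Q_t>0$. If $\sigma(\boldsymbol\theta)=0$, then the state never changes and $V_t=R_t[x]^+$. At such states, we define all approximations to take this value and all policies to continue if and only if $x>0$, so that they are exact. Unless stated otherwise, we assume $\sigma(\boldsymbol\theta)>0$.

The demands affect our constants through

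$$\Lambda=K\,\frac{D_0+\cdots+D_\tau}{\min_tD_t},$$

which equals $K(\tau+1)$ for stationary demand. Each of $\tau$, $1/\lambda_t$, $1/\rho_t^2$, $R/D_t$, $R/M_t$ and $M_t/D_\ell$ is at most $\Lambda$. We write $A\lesssim B$ when $A\le C\Lambda^CB$ for an absolute constant $C$, and we write $\mathcal O(B)$ for a term whose absolute value is $\lesssim B$. **The hidden constants do not depend on $n$, $r$, the costs, the state or the scale of the demands.** Throughout, $N$ is standard normal with density $\phi$ and distribution function $\Phi$. We let $\psi(a)=\mathbb E[a-N]^+=\phi(a)+a\Phi(a)$ and use $\|\cdot\|$ for the supremum norm.

## 4. Structural Properties

The triple $(x,s_t,g_t)$ is not a Markov state, but this section shows that it nearly behaves like one. Fix $t<\tau$ and a state. We drop the index $t$ and use a tilde for quantities at the next time period. Let $z=x/s$ and $\tilde z=\tilde x/\tilde s$, and define the random variables $L$ and $J$ by

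$$\tilde x=x-\rho sL,\qquad \tilde s=\sqrt\lambda\,s+\rho sJ .$$

For every $b\in\mathbb R$, we then have

$$\tilde x-b\tilde s=\rho s\,(a-L-bJ),\qquad\text{where } a=a(z,b)=\frac{z-\sqrt\lambda\,b}{\rho}. \tag{3}$$

**LEMMA 1 (Belief Updates).** *The following properties hold.*

*(1) For every realization, $\tilde s\ge\lambda s$ and hence $\tilde\varepsilon\le\varepsilon$.*

*(2) We have $\mathbb EJ^2\le\lambda\varepsilon^2$ and $\mathbb E|\tilde g-\lambda g|\le2s\varepsilon^2$.*

*(3) For every 1-Lipschitz function $h$, we have $|\mathbb Eh(L)-\mathbb Eh(N)|\le1.8\,\varepsilon/\rho$.*

The proof is in Appendix A. The first part says that the small parameter never grows along a sample path. The next lemma, proved in Appendix B, identifies the leading deviation from normality.

**LEMMA 2 (One Period Expansion).** *If $\varepsilon\le1$, then for all $a,b\in\mathbb R$,*

$$\mathbb P\{L+bJ<a\}=\Phi(a)+\mathcal O\big((1+|b|)\varepsilon\big), \tag{4}$$

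$$\rho s\,\mathbb E[a-L-bJ]^+=\rho s\,\psi(a)+g\,\phi(a)\Big(\frac{2-\lambda}{6}\,a+\frac{\rho\sqrt\lambda}{2}\,b\Big)+\mathcal O\big((1+b^2)s\varepsilon^2\big). \tag{5}$$

The two terms in the parentheses in (5) have different origins. The first comes from the skewness of the update. The second comes from the correlation between the new mean and the new variance. Both are proportional to the same statistic $g$, which is why one additional scalar recursion will suffice.

## 5. Gaussian Approximation and Bounded Gap

Replacing $L$ by $N$ and $J$ by zero leads to a scalar recursion. Starting with $q_\tau(z)=D_\tau z$, we let

$$u_t=[q_t]^+,\qquad q_t(z)=D_tz+\sqrt{\lambda_t}\;\mathbb E\Big\{u_{t+1}\Big(\frac{z-\rho_tN}{\sqrt{\lambda_t}}\Big)\Big\}\quad\text{for }t<\tau. \tag{6}$$

The Gaussian approximation is $U_t(x,s)=s\,u_t(x/s)$, with $U_t(x,0)=R_t[x]^+$. We prove the following lemma in Appendix C.

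**LEMMA 3 (Shape of the Gaussian Value Functions).** *The function $q_t$ is smooth and convex, with $D_t\le q_t'\le R_t$ and $\|q_t''\|\lesssim R$. Its root $b_t$ lies in $[-\Lambda,0]$ and is negative for $t<\tau$. There is a nonnegative measure $\nu_t$ of mass $R_t$ such that*

$$U_t(x,s)=\int[x-bs]^+\,\nu_t(db),\qquad\int b^2\,\nu_t(db)\lesssim R .$$

*The function $U_t$ is subadditive and positively homogeneous. It is $R_t$-Lipschitz in $x$ and $0.4R_t$-Lipschitz in $s$.*

**PROPOSITION 1 (Bounded Gap).** *For all $t=1,\ldots,\tau$ and $\boldsymbol\theta\in[0,1]^n$,*

$$\big|V_t(\boldsymbol\theta)-U_t(x(\boldsymbol\theta),s_t(\boldsymbol\theta))\big|\le\Delta_t:=2\bar k\sum_{\ell=t}^{\tau-1}\frac{R_{\ell+1}}{M_\ell}.$$

*When $s_t>0$, the same bound holds for $|Q_t-s_tq_t(x/s_t)|$.*

*Proof.* The claim for $Q_t$ implies the claim for $V_t$, and it holds with no error at time period $\tau$. Suppose that it holds at time period $t+1$. By (2) and (6), $Q_t-sq_t(z)$ is the sum of

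$$\mathbb E\{V_{t+1}(\tilde{\boldsymbol\theta})-U_{t+1}(\tilde x,\tilde s)\},\qquad \mathbb E\{U_{t+1}(\tilde x,\tilde s)-U_{t+1}(\tilde x,\sqrt\lambda s)\}$$

and

$$\mathbb E\{U_{t+1}(x-\rho sL,\sqrt\lambda s)-U_{t+1}(x-\rho sN,\sqrt\lambda s)\}.$$

The first term is at most $\Delta_{t+1}$ in absolute value. By Lemmas 1 and 3, the second is at most $0.4R_{t+1}\rho\sqrt\lambda\,s\varepsilon\le0.2R_{t+1}s\varepsilon$ and the third is at most $1.8R_{t+1}s\varepsilon$. Since $s\varepsilon=\bar k/M_t$, the total is at most $\Delta_t$. □

Thus $U_t-\Delta_t$ and $U_t+\Delta_t$ are lower and upper bounds whose distance does not change when the demands are scaled. We always have $\Delta_t\le2\bar k\Lambda^2$. For stationary demand, $\Delta_t\le2\bar k\tau(1+\log\tau)$.

We record one more fact for later use. By (3) and Lemma 3,

$$|\tilde s\,q_{t+1}(\tilde z)|\ge D_{t+1}\,\rho s\,\big|a(z,b_{t+1})-L-b_{t+1}J\big|.$$

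Since $\bar k/(D_{t+1}\rho s)\lesssim\varepsilon$ and $|b_{t+1}|\le\Lambda$, it follows from (4) that, if $\varepsilon\le1$, then

$$\mathbb P\{|\tilde s\,q_{t+1}(\tilde z)|\le y\bar k\}\lesssim(1+y)\,\varepsilon\qquad\text{for all }y\ge0. \tag{7}$$

## 6. Skewness Correction and Threshold Policy

We now remove the leading error of the Gaussian approximation, turn the result into a policy and specialize our bounds to the scaling regime.

### 6.1. A Corrected Approximation

Starting with $p_\tau=0$, we let $w_t(z)=p_t(z)\mathbf 1(z>b_t)$ and, for $t<\tau$,

$$p_t(z)=(1-\lambda_t)\Big[\frac z2\,q_t''(z)+\frac{1-2\lambda_t}{6}\,q_t'''(z)\Big]+\lambda_t\,\mathbb E\Big\{w_{t+1}\Big(\frac{z-\rho_tN}{\sqrt{\lambda_t}}\Big)\Big\}. \tag{8}$$

The corrected approximation is

$$\hat Q_t(\boldsymbol\theta)=s_t\,q_t(x/s_t)+g_t\,p_t(x/s_t),\qquad\hat V_t=[\hat Q_t]^+ .$$

The recursions (6) and (8) involve only the demands and $K$. The next lemma is proved in Appendix C.

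**LEMMA 4 (Size of the Correction).** *We have $\|p_t\|+\|p_t'\|\lesssim R$. There is a signed measure $\eta_t$ with $w_t(z)=\int\mathbf 1(z>b)\,\eta_t(db)$ and $\int(1+|b|)\,|\eta_t|(db)\lesssim R$. For $t<\tau$, with $a=a(z,b)$ as in (3),*

$$q_t(z)=D_tz+\rho\int\psi(a)\,\nu_{t+1}(db), \tag{9}$$

$$p_t(z)=\int\phi(a)\Big(\frac{2-\lambda}{6}\,a+\frac{\rho\sqrt\lambda}{2}\,b\Big)\nu_{t+1}(db)+\lambda\int\Phi(a)\,\eta_{t+1}(db). \tag{10}$$

**PROPOSITION 2 (Error of the Corrected Approximation).** *For all $t=1,\ldots,\tau$ and all states with $\sigma(\boldsymbol\theta)>0$,*

$$|V_t(\boldsymbol\theta)-\hat V_t(\boldsymbol\theta)|\le|Q_t(\boldsymbol\theta)-\hat Q_t(\boldsymbol\theta)|\lesssim\bar k\min\{1,\varepsilon_t(\boldsymbol\theta)\}.$$

*Proof.* Since $|g_t|\,\|p_t\|\lesssim\bar k$, Proposition 1 gives the bound $\bar k$. It remains to treat $\varepsilon\le1$. For $t<\tau$, we claim that

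$$D_tx+\mathbb E\{\hat V_{t+1}(\tilde{\boldsymbol\theta})\}=\hat Q_t(\boldsymbol\theta)+\mathcal O(\bar k\varepsilon). \tag{11}$$

We repeatedly use $Rs\varepsilon^2=R\bar k\varepsilon/M\lesssim\bar k\varepsilon$.

First, $\hat V_{t+1}(\tilde{\boldsymbol\theta})$ equals $\tilde s\,u_{t+1}(\tilde z)+\tilde g\,w_{t+1}(\tilde z)$ unless $|\tilde s\,q_{t+1}(\tilde z)|\le|\tilde g|\,\|p_{t+1}\|$. On this event, the two differ by at most $|\tilde g|\,\|p_{t+1}\|\lesssim\bar k$. By (7), the event has probability $\lesssim\varepsilon$, so it contributes $\mathcal O(\bar k\varepsilon)$.

Second, Lemma 3 and (3) give

$$\mathbb E\{\tilde s\,u_{t+1}(\tilde z)\}=\int\rho s\,\mathbb E[a-L-bJ]^+\,\nu_{t+1}(db).$$

We integrate (5) with respect to $\nu_{t+1}$. The result is the integral term of (9) multiplied by $s$, plus the first term of (10) multiplied by $g$, plus $\mathcal O(Rs\varepsilon^2)$.

Third, Lemma 1 allows us to replace $\tilde g$ by $\lambda g$ in $\mathbb E\{\tilde g\,w_{t+1}(\tilde z)\}$ at a cost of $\mathcal O(Rs\varepsilon^2)$. By (3), (4) and Lemma 4,

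$$\mathbb E\{w_{t+1}(\tilde z)\}=\int\mathbb P\{L+bJ<a\}\,\eta_{t+1}(db)=\int\Phi(a)\,\eta_{t+1}(db)+\mathcal O(R\varepsilon).$$

Since $|g|\le s\varepsilon$, we obtain the second term of (10) multiplied by $g$, plus $\mathcal O(Rs\varepsilon^2)$. Adding the three estimates proves (11).

Let $e_t$ be the supremum of $|Q_t-\hat Q_t|/(\bar k\varepsilon_t)$ over the states with $\varepsilon_t\le1$. We have $e_\tau=0$. Since $\tilde\varepsilon\le\varepsilon$, subtracting (11) from (2) gives $e_t\le e_{t+1}+C\Lambda^C$. There are at most $\Lambda$ time periods, so $e_t\lesssim1$. □

### 6.2. Threshold Policy

We obtain a policy by linearizing $\hat Q_t$ around $z=b_t$. Let $\beta_t=p_t(b_t)/q_t'(b_t)$. The *threshold policy* continues at time period $t$ if and only if

$$K\boldsymbol c^\top\boldsymbol\theta<r+|b_t|\,s_t(\boldsymbol\theta)+\beta_t\,g_t(\boldsymbol\theta). \tag{12}$$

The greedy policy of Ding et al. (2014) keeps only $r$ on the right side. The second term is an allowance for learning, and the third adjusts it for skewness. The numbers $(b_t,\beta_t)$ are computed once, after which a decision takes $O(n)$ arithmetic operations.

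We call the threshold policy policy $0$. For policy $j$, let $V_t^j$ be its expected profit from time period $t$ onward, with $V^j_{\tau+1}=0$, and let $Q_t^j=D_tx+\mathbb E\{V^j_{t+1}(\tilde{\boldsymbol\theta})\}$. Policy $j+1$ is the improvement of policy $j$, which continues if and only if $Q_t^j>0$.

**PROPOSITION 3 (Loss of the Threshold Policy).** *For all $t=1,\ldots,\tau$ and all states with $\sigma(\boldsymbol\theta)>0$,*

$$0\le V_t(\boldsymbol\theta)-V_t^0(\boldsymbol\theta)\lesssim\bar k\min\{1,\varepsilon_t(\boldsymbol\theta)\}.$$

A wrong decision is therefore never costly. After the first time period it is also unlikely, which gives the following sharper bounds. Both propositions are proved in Appendix D.

**PROPOSITION 4 (Later Decisions and Policy Improvement).** *There is an absolute constant $C$ such that, with $\Theta=C\Lambda^C$, the following holds. If $\Theta\varepsilon_t(\boldsymbol\theta)\le1$, then for every $j\ge0$,*

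$$Q_t(\boldsymbol\theta)-Q_t^j(\boldsymbol\theta)\le\bar k\,(\Theta\varepsilon_t(\boldsymbol\theta))^{j+2},\qquad V_t(\boldsymbol\theta)-V_t^j(\boldsymbol\theta)\le2\bar k\,(\Theta\varepsilon_t(\boldsymbol\theta))^{j+1}.$$

The policies with $j\ge1$ require exact policy evaluation and do not have the closed form in (12).

### 6.3. Asymptotic Analysis

Let $\mathcal P^m$ be the problem with demands $mD_t$. Here and in Section 7, the symbols $D_t$, $M_t$, $R_t$ and $u_t$ refer to $\mathcal P^1$, and $O(\cdot)$ refers to $m\to\infty$ with the other data fixed. Scaling leaves $\Lambda$, $\lambda_t$, $b_t$, $\beta_t$ and $\Delta_t$ unchanged, and it multiplies $q_t$ and $p_t$ by $m$. Proposition 7 of Ding et al. (2014) states that the lower bound $V_t^L(\boldsymbol\theta\,|\,m)=mR_t[x]^+$ satisfies $0\le V_t-V_t^L\le\bar G_t\sqrt m$, where $\bar G_t$ does not depend on $m$. Our counterpart is the following.

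**PROPOSITION 5 (Vanishing Absolute Gap).** *There is an absolute constant $C$ such that, for all $m\ge1$, $t=1,\ldots,\tau$ and $\boldsymbol\theta\in[0,1]^n$, both $|V_t(\boldsymbol\theta\,|\,m)-\hat V_t(\boldsymbol\theta\,|\,m)|$ and $V_t(\boldsymbol\theta\,|\,m)-V_t^0(\boldsymbol\theta\,|\,m)$ are at most*

$$C\Lambda^C\,\bar k\,\min\Big\{1,\ \frac{\bar k}{\sigma(\boldsymbol\theta)\sqrt{mM_t}}\Big\}.$$

*For a fixed state with $\sigma(\boldsymbol\theta)>0$ and fixed $j\ge0$, we also have $Q_t-Q_t^0=O(1/m)$ and $V_t-V_t^j=O(m^{-(j+1)/2})$.*

*Proof.* In $\mathcal P^m$, we have $\varepsilon_t=\bar k\sqrt{mM_t+1}/(mM_t\sigma)\le\sqrt2\,\bar k/(\sigma\sqrt{mM_t})$. The claims follow from Propositions 2, 3 and 4. □

For a given $\bar k$, adding failure types can only increase $\sigma$. The guarantee therefore does not deteriorate as the dimension of the state grows, and it improves as $1/\sqrt n$ in the setting of Example 1 with fixed costs and estimates.

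## 7. Comparisons and Tightness

We first compare with the two bounds of Ding et al. (2014). Their upper bound is

$$V_t^U(\boldsymbol\theta)=\min\Big\{\sum_iV_{it}(\theta_i\,|\,r_i):\ \sum_ir_i=r\Big\},$$

where $V_{it}(\cdot\,|\,r_i)$ solves (2) with failure type $i$ alone and revenue $r_i$. Their greedy policy continues when $V_t^L>0$, and their decomposition based policy continues when $V_t^U>0$. Let $\bar\sigma=\sum_ik_i\sqrt{\theta_i(1-\theta_i)}$. We have $\bar\sigma>\sigma$ whenever at least two coordinates of the state are in $(0,1)$.

**PROPOSITION 6 (Exact Gaps of the Earlier Bounds).** *Fix $t<\tau$ and a state with $x(\boldsymbol\theta)=0$ and $\sigma(\boldsymbol\theta)>0$. Let $\gamma_t=u_t(0)/\sqrt{M_t}$, which is positive. In problem $\mathcal P^m$,*

$$V_t-V_t^L=\gamma_t\,\sigma\sqrt m+O(1),\qquad V_t^U-V_t=\gamma_t\,(\bar\sigma-\sigma)\sqrt m+O(1).$$

*The greedy policy loses all of $V_t$ at this state. If $\bar\sigma>\sigma$, then there are states $\boldsymbol\theta^m\to\boldsymbol\theta$ at which the decomposition based policy loses at least a positive multiple of $\sqrt m$ for all large $m$.*

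*Proof.* At this state, $V_t^L=0$ and the greedy policy stops. Proposition 1 gives $V_t=m\,u_t(0)\,\sigma/\sqrt{mM_t+1}+O(1)$, which proves the first expansion.

At a general state, let $s_{it}$ be the value of $s_t$ for failure type $i$ alone and let $\bar s_t=\sum_is_{it}$. Proposition 1 applies to each single type problem, uniformly in $r_i$. By subadditivity and homogeneity, the minimum of $\sum_iU_t(x_i,s_{it})$ subject to $\sum_ix_i=x$ is $U_t(x,\bar s_t)$, attained at $x_i=xs_{it}/\bar s_t$. Hence $V_t^U=U_t(x,\bar s_t)+O(1)$ uniformly in the state, which gives the second expansion.

For the last claim, obtain $\boldsymbol\theta^m$ by raising a coordinate of $\boldsymbol\theta$ in $(0,1)$ until the margin equals $b_t(s_t(\boldsymbol\theta)+\bar s_t(\boldsymbol\theta))/2$. This is possible for large $m$, since the change is $O(m^{-1/2})$. Along these states,

$$\frac x{s_t}\to b_t\,\frac{\sigma+\bar\sigma}{2\sigma}<b_t,\qquad\frac x{\bar s_t}\to b_t\,\frac{\sigma+\bar\sigma}{2\bar\sigma}>b_t .$$

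By Proposition 1 and the estimate for $V_t^U$, both $-Q_t$ and $V_t^U$ eventually exceed a positive multiple of $\sqrt m$. The policy continues and loses at least $-Q_t$. □

The skewness correction is needed for a vanishing error. For $t=\tau-1$, equation (10) reads

$$p_t(z)=D_\tau\,\frac{2-\lambda}{6}\,\frac z\rho\,\phi\Big(\frac z\rho\Big).$$

Take states with $z=\rho$ that converge to a break even state in $(0,\frac12)^n$. Then $mg_t$ has a positive limit, and by Proposition 5 so does $V_t-U_t$. Thus the order in Proposition 1 is exact. The next result shows that the order in Proposition 5 cannot be improved without further information about the state.

**PROPOSITION 7 (Limit of Three Moments).** *Let $\tau=2$, $K=1$ and $(D_0,D_1,D_2)=(2,1,1)$, and let $m$ be odd and sufficiently large. Any approximation of $V_1$ in $\mathcal P^m$ that depends on the revenue, the costs and the state only through $(x,s_1,g_1)$ has error at least $3/(640\sqrt m)$ on some instance with $n\le4$, $\bar k\le2$ and $\sigma=1$.*

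*Proof.* In instance A, let $n=1$ and $c_1=2$. In instance B, let $n=4$ and $c_i=1$. In both, set $\theta_i=\frac12$ for all $i$, so that $\sigma=1$ and $g_1=0$. For $y\in\{-1,0,1\}$, choose the revenue so that $x=y/(3m)$. With $S=\sum_ic_i(Y_i-m/2)$, we have

$$Q_1=\tfrac13\big(y+\mathbb E[y-S]^+\big).$$

By Proposition 1, this is positive for large $m$, so it equals $V_1$. Since $S$ is an integer, the second difference of $V_1$ over the three values of $y$ is $\mathbb P\{S=0\}/3$.

In instance A, $S$ is odd and the second difference is zero. In instance B, $S$ is the sum of two independent copies of $T=Y_1+Y_2-m$, which is symmetric and has variance $3m^2/(4m+2)\le m$. By Chebyshev's inequality, $T$ puts mass at least $3/4$ on at most $5\sqrt m$ integers. The Cauchy–Schwarz inequality gives

$$\mathbb P\{S=0\}=\sum_v\mathbb P\{T=v\}^2\ge\frac9{80\sqrt m}.$$

The two second differences thus differ by at least $3/(80\sqrt m)$. For each $y$, the approximation takes the same value on A and B. If all six errors are at most $e$, then the second differences differ by at most $8e$, and the claim follows. □

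## 8. Conclusions and Extensions

Three moments of the belief determine the value of the warranty problem up to an error of order $1/\sqrt m$ at any fixed state with remaining uncertainty, and the threshold rule (12) is optimal up to the same order. At break even, the earlier lower bound and greedy policy are off by order $\sqrt m$.

Our results have several limits. The guarantees are for the Bayesian objective in (2) and for the exact solutions of the scalar recursions. The constant in Proposition 1 is explicit, but we have not computed the absolute constant $C$, and we report no numerical experiments. Proposition 7 concerns value function approximations, and we do not claim a matching lower bound for policies. Extending the expansion to dependent failure types or random demand requires additional work.

## Appendix A: Proof of Lemma 1

**A summation by parts identity.** Write $W=W_t$ and $\tilde M=M+W$. Define

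$$A_i(y)=\frac{(W-y)(M\theta_i+y)}{M},\qquad A_i=A_i(Y_i).$$

On $[0,W]$, we have $0\le A_i(y)\le W/\lambda$ and $|A_i'(y)|\le1/\lambda$. For $0<\theta_i<1$, the beta binomial probabilities satisfy

$$\frac{\mathbb P\{Y_i=y+1\}}{\mathbb P\{Y_i=y\}}=\frac{(W-y)(M\theta_i+y)}{(y+1)(M(1-\theta_i)+W-y-1)} .$$

Also, $y(M(1-\theta_i)+W-y)=M(A_i(y)+y-W\theta_i)$. Shifting the index of summation shows that, for every function $G$ of $\boldsymbol Y$,

$$\mathbb E\{(Y_i-W\theta_i)G\}=\mathbb E\{A_i\nabla_iG\}. \tag{A.1}$$

Here $\nabla_iG$ is the change in $G$ when $Y_i$ increases by one. Only the values $Y_i<W$ matter, since $A_i(W)=0$, and all our bounds on $\nabla_i$ refer to these values. If $\theta_i\in\{0,1\}$, then both sides of (A.1) vanish.

**Moments.** Let $d_i=\tilde\theta_i-\theta_i=(Y_i-W\theta_i)/\tilde M$ and $\chi(v)=v(1-v)(1-2v)$. Put

$$v_i=\frac{\theta_i(1-\theta_i)}{M+1},\qquad\chi_i=\frac{\chi(\theta_i)}{(M+1)(M+2)},$$

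so that $s^2=\sum_ik_i^2v_i$ and $gs^2=\sum_ik_i^3\chi_i$. Taking $G=1$, $d_i$ and $d_i^2$ in (A.1) gives

$$\mathbb Ed_i=0,\qquad\mathbb Ed_i^2=\rho^2v_i,\qquad\mathbb Ed_i^3=\rho^2(2-\lambda)\chi_i .$$

Expanding in powers of $d_i$, we obtain

$$\mathbb E\{\tilde\theta_i(1-\tilde\theta_i)\}=(M+\lambda)v_i,\qquad \mathbb E\{d_i\tilde\theta_i(1-\tilde\theta_i)\}=\rho^2(M+\lambda)\chi_i,\qquad \mathbb E\chi(\tilde\theta_i)=(M+\lambda)(M+2\lambda)\chi_i .$$

We have $L=\sum_ik_id_i/(\rho s)$ and $M+j\lambda=\lambda(\tilde M+j)$. By independence, $\mathbb EL=0$, $\mathbb EL^2=1$ and

$$\mathbb EL^3=\frac{(2-\lambda)g}{\rho s},\quad\mathbb E\tilde s^2=\lambda s^2,\quad\mathbb E\{L\tilde s^2\}=\rho\lambda gs,\quad\mathbb E\{\tilde g\tilde s^2\}=\lambda^2gs^2. \tag{A.2}$$

**A class of fluctuations.** Let $\alpha_i=k_i/(\tilde M\rho s)$, so that $L=\sum_i\alpha_i(Y_i-W\theta_i)$ and $\bar\alpha:=\max_i\alpha_i=\lambda\varepsilon/\rho$. Let $\Gamma=\sum_i\alpha_i^2A_i$. By (A.1),

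$$\mathbb E\{LG\}=\sum_i\alpha_i\,\mathbb E\{A_i\nabla_iG\},\qquad\mathbb E\Gamma=\sum_i\alpha_i^2\operatorname{Var}Y_i=1. \tag{A.3}$$

Let $\mathcal H$ be the set of random variables

$$H=\sum_i\alpha_i\big(\varphi_i(Y_i)-\mathbb E\varphi_i(Y_i)\big),$$

where each $\varphi_i$ is a polynomial of degree at most two with $|\varphi_i'|\le1$ on $[0,W]$. A 1-Lipschitz map does not increase variance, so every $H\in\mathcal H$ satisfies $\mathbb EH^2\le1$ and $|\nabla_iH|\le\alpha_i$.

The $i$th term of $\Gamma$ has derivative at most $\alpha_i\bar\alpha/\lambda=\alpha_i\varepsilon/\rho$ in absolute value. The $i$th term of $\tilde s^2$ has derivative at most $k_i^2/\tilde M^2\le\alpha_i\lambda s^2\rho\varepsilon$ in absolute value. Hence there are $H_1,H_2\in\mathcal H$ with

$$\Gamma=1+\frac\varepsilon\rho H_1,\qquad\tilde s^2=\lambda s^2(1+\rho\varepsilon H_2),\qquad\varepsilon\,\mathbb E\{LH_2\}=\frac gs, \tag{A.4}$$

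where the last equality follows from (A.2).

**Part 1.** By (1) and concavity, $\tilde\theta_i(1-\tilde\theta_i)\ge\lambda\theta_i(1-\theta_i)$. Since $(M+1)/(\tilde M+1)\ge\lambda$, we get $\tilde s\ge\lambda s$. Therefore $\tilde M\tilde s\ge Ms$, which means $\tilde\varepsilon\le\varepsilon$.

**Part 2.** We factor differences of squares in (A.4), using $\tilde s\ge\lambda s$ for the second bound, to get

$$|J|\le\sqrt\lambda\,\varepsilon|H_2|,\qquad|\nabla_iJ|\le\varepsilon\alpha_i,\qquad J=\frac{\sqrt\lambda\,\varepsilon}{2}H_2-\frac{\rho}{2\sqrt\lambda}J^2. \tag{A.5}$$

In particular, $\mathbb EJ^2\le\lambda\varepsilon^2$. Next,

$$\lambda s^2(\tilde g-\lambda g)=(\tilde g\tilde s^2-\lambda^2gs^2)-\tilde g\,(\tilde s^2-\lambda s^2).$$

The first term on the right has mean zero by (A.2). Since $\chi$ is 1-Lipschitz on $[0,1]$, its standard deviation is at most $\bar k^2\rho s/\tilde M^2=\rho\lambda^2s^3\varepsilon^2$. The expected absolute value of the second term has the same bound, by (A.4) and $|\tilde g|\le\lambda s\varepsilon$. Thus $\mathbb E|\tilde g-\lambda g|\le2s\varepsilon^2$.

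**Part 3.** The Stein solution for a function $h$ is the bounded solution $f$ of

$$f'(y)-yf(y)=h(y)-\mathbb Eh(N).$$

If $h$ is 1-Lipschitz, then $\|f'\|\le\sqrt{2/\pi}$ and $f'$ is 2-Lipschitz (Chen et al. 2011, Lemma 2.4). By (A.3),

$$\mathbb Eh(L)-\mathbb Eh(N)=\mathbb E\{(1-\Gamma)f'(L)\}-\sum_i\alpha_i\,\mathbb E\big\{A_i\big(f(L+\alpha_i)-f(L)-\alpha_if'(L)\big)\big\}. \tag{A.6}$$

The first term is at most $\sqrt{2/\pi}\,\varepsilon/\rho$ in absolute value, and the sum is at most $\bar\alpha\le\varepsilon/\rho$. Since $1+\sqrt{2/\pi}<1.8$, the proof is complete. □

## Appendix B: Proof of Lemma 2

Assume $\varepsilon\le1$, so that $\bar\alpha\lesssim\varepsilon$. Let $F=L+bJ$, and let $\operatorname{TV}(h)$ denote the total variation of a function $h$ on $\mathbb R$. We first show that, for every $h$ of bounded variation and every $H\in\mathcal H$,

$$\mathbb Eh(F)=\mathbb Eh(N)+\mathcal O\big((1+|b|)\varepsilon\operatorname{TV}(h)\big), \tag{B.1}$$

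$$\mathbb E\{Hh(F)\}=\mathbb E\{LH\}\,\mathbb E\{Nh(N)\}+\mathcal O\big((1+|b|)\varepsilon\operatorname{TV}(h)\big). \tag{B.2}$$

Equation (4) is a special case of (B.1). Both differences are linear in $h$ and vanish for constants. A function of bounded variation is a constant plus a signed mixture of indicators of half lines, with total weight $\operatorname{TV}(h)$. Open half lines are limits of closed ones. It therefore suffices to take $h=\mathbf 1(\cdot\le a)$. For this $h$, the estimates are trivial if $|b|\varepsilon>\frac12$. In Steps 1 and 2, we assume $|b|\varepsilon\le\frac12$, so that (A.5) gives

$$|\nabla_iF-\alpha_i|\le|b|\varepsilon\alpha_i\le\alpha_i/2 .$$

**Step 1: A weighted concentration inequality.** Let $H$ be the constant one or an element of $\mathcal H$. Fix $y_0$, and let $\zeta$ be the projection of $F-y_0$ onto $[-3\bar\alpha,3\bar\alpha]$. We have $\nabla_i\zeta\ge\frac12\alpha_i\mathbf 1(|F-y_0|\le2\bar\alpha)$, so

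$$\nabla_i(|H|\zeta)\ge\tfrac12\alpha_i|H|\,\mathbf 1(|F-y_0|\le2\bar\alpha)-3\bar\alpha\alpha_i .$$

Applying (A.3) with $G=|H|\zeta$ and using $\mathbb E|LH|\le1$, we obtain

$$\mathbb E\{|H|\Gamma\,\mathbf 1(|F-y_0|\le2\bar\alpha)\}\le12\bar\alpha .$$

For a function $\xi$ of bounded variation, let $\operatorname{osc}\xi=\sup_{0\le v\le2\bar\alpha}|\xi(F+v)-\xi(F)|$. This is at most the mass that the variation measure of $\xi$ gives to $[F,F+2\bar\alpha]$. Integrating over $y_0$ with respect to that measure yields

$$\mathbb E\{|H|\Gamma\operatorname{osc}\xi\}\le12\bar\alpha\operatorname{TV}(\xi). \tag{B.3}$$

**Step 2: First order estimates.** Let $f$ be the Stein solution for $h=\mathbf 1(\cdot\le a)$, with $f'$ defined at every point by the Stein equation. By Lemma 2.3 of Chen et al. (2011), $\|f\|\le1$, $\|f'\|\le1$, and $yf(y)$ is increasing with total increase at most one. Hence $\operatorname{TV}(f')\le2$. We have

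$$\nabla_i(Hf(F))=H\,\nabla_if(F)+f(F+\nabla_iF)\,\nabla_iH,$$

where

$$|\nabla_if(F)-\alpha_if'(F)|\le\alpha_i\big(|b|\varepsilon+\tfrac32\operatorname{osc}f'\big),\qquad|f(F+\nabla_iF)-f(F)|\le\tfrac32\bar\alpha .$$

Let $T=\sum_i\alpha_iA_i\nabla_iH$. Since $\mathbb E\{|H|\Gamma\}\le1+\varepsilon/\rho\lesssim1$, equations (A.3) and (B.3) give

$$\mathbb E\{LHf(F)\}=\mathbb E\{H\Gamma f'(F)\}+\mathbb E\{Tf(F)\}+\mathcal O\big((1+|b|)\varepsilon\big).$$

The Stein equation reads $h(F)-\mathbb Eh(N)=f'(F)-Lf(F)-bJf(F)$. Multiply it by $H$ and take expectations. Using $\mathbb E|H(1-\Gamma)|\le\varepsilon/\rho$ and $\mathbb E|HJ|\le\varepsilon$, we get

$$\mathbb E\{H(h(F)-\mathbb Eh(N))\}=-\mathbb E\{Tf(F)\}+\mathcal O\big((1+|b|)\varepsilon\big). \tag{B.4}$$

For $H=1$, we have $T=0$, and (B.1) follows.

For $H\in\mathcal H$, we have $T=\sum_i\alpha_i^2A_i(Y_i)\varphi_i'(Y_i+\frac12)$. By (A.3), $\mathbb ET=\mathbb E\{LH\}\in[-1,1]$. Since $\varphi_i$ has degree at most two, $|\varphi_i''|\le2/W$ and $|\varphi_i'(y+\frac12)|\le2$ for $y\in[0,W]$. The map $y\mapsto A_i(y)\varphi_i'(y+\frac12)$ is therefore $4/\lambda$-Lipschitz on $[0,W]$, and $\operatorname{Var}T\le16\bar\alpha^2/\lambda^2$. Since $f$ is 1-Lipschitz, Lemma 1 gives $|\mathbb Ef(F)-\mathbb Ef(N)|\lesssim(1+|b|)\varepsilon$. Thus

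$$\mathbb E\{Tf(F)\}=\mathbb E\{LH\}\,\mathbb Ef(N)+\mathcal O\big((1+|b|)\varepsilon\big).$$

Gaussian integration by parts in the Stein equation gives $\mathbb E\{Nh(N)\}=-\mathbb Ef(N)$. Substituting into (B.4) proves (B.2).

**Step 3: Expansion for $b=0$.** Now let $f$ be the Stein solution for $h(y)=[y-a]^+$. Define

$$\mu(y)=\frac{\Phi(y)}{\phi(y)}=\int_0^\infty e^{yv-v^2/2}\,dv .$$

Since $\mu'(y)-y\mu(y)=1$, direct substitution shows that

$$f(y)=-\psi(-a)\mu(y)\ \text{ for }y\le a,\qquad f(y)=\psi(a)\mu(-y)-1\ \text{ for }y>a .$$

Every derivative of $\mu$ is positive, increasing and tends to zero at $-\infty$. So the continuous function $f'$ decreases from zero and then increases back to zero, with $\|f'\|\le\sqrt{2/\pi}$. The function $f''$ decreases from zero on $(-\infty,a)$, jumps up by one at $a$ and then decreases to zero. Taking $f''$ left continuous, we have $\operatorname{TV}(f')\le2$, $\operatorname{TV}(f'')\le2$ and $\|f''\|\le1$.

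We expand the two terms in (A.6). By (A.4) and (B.2) with $b=0$, the first equals

$$-\mathbb E\{L\Gamma\}\,\mathbb E\{Nf'(N)\}+\mathcal O(\varepsilon^2)=-\mathbb E\{L\Gamma\}\,\mathbb Ef''(N)+\mathcal O(\varepsilon^2).$$

Let $\Gamma_3=\sum_i\alpha_i^3A_i$, which satisfies $\mathbb E\Gamma_3\le\bar\alpha$ and $\operatorname{Var}\Gamma_3\le\bar\alpha^4/\lambda^2$. By Taylor's formula and (B.3) with $H=1$ and $b=0$, the sum in (A.6) is within $12\bar\alpha^2$ of $\frac12\mathbb E\{\Gamma_3f''(L)\}$. By the variance bound and (B.1), the latter equals $\frac12\mathbb E\Gamma_3\,\mathbb Ef''(N)+\mathcal O(\varepsilon^2)$.

Taking $G=L^2$ in (A.3) gives $\mathbb EL^3=2\mathbb E\{L\Gamma\}+\mathbb E\Gamma_3$. Gaussian integration by parts gives

$$-3\,\mathbb Ef''(N)=\mathbb E\{(N^3-3N)h(N)\}=a\phi(a).$$

Finally, $[a-y]^+-[y-a]^+$ is affine in $y$ and $\mathbb EL=0$. Combining these facts, we obtain

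$$\mathbb E[a-L]^+=\psi(a)+\tfrac16\,a\phi(a)\,\mathbb EL^3+\mathcal O(\varepsilon^2). \tag{B.5}$$

**Step 4: Expansion for general $b$.** We have

$$\mathbb E[a-L-bJ]^+-\mathbb E[a-L]^+=-\int_0^b\mathbb E\{J\,\mathbf 1(L+vJ<a)\}\,dv .$$

Substitute the last identity in (A.5). The term with $J^2$ contributes $\mathcal O(\varepsilon^2)$ to the integrand. To the other term, apply (B.2) with $H=H_2$, using (A.4) and $\mathbb E\{N\mathbf 1(N<a)\}=-\phi(a)$. This gives

$$\mathbb E\{J\,\mathbf 1(L+vJ<a)\}=-\frac{\sqrt\lambda\,g}{2s}\,\phi(a)+\mathcal O\big((1+|v|)\varepsilon^2\big).$$

Integrate over $v$, add (B.5), insert $\mathbb EL^3$ from (A.2) and multiply by $\rho s$. The result is (5). □

## Appendix C: Proofs for the Scalar Recursions

*Proof of Lemma 3.* We use backward induction and also show that $R_t[z]^+\le u_t(z)\le R_t\psi(z)$. At time period $\tau$, take $b_\tau=0$ and let $\nu_\tau$ be a point mass of size $D_\tau$ at zero.

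For $t<\tau$, inserting $u_{t+1}(z)=\int[z-b]^+\nu_{t+1}(db)$ into (6) gives (9). Hence $q_t$ is smooth and convex, with $D_t\le q_t'\le R_t$, $\|q_t''\|\le R/\rho$ and $q_t(0)>0$. Since

$$\sqrt\lambda\;\mathbb E\psi\Big(\frac{z-\rho N}{\sqrt\lambda}\Big)=\psi(z),$$

the bounds on $u_{t+1}$ give $R_tz\le q_t(z)\le R_t\psi(z)$. This proves the bounds on $u_t$ and shows that $-\Lambda\le-q_t(0)/D_t\le b_t<0$.

Let $\bar\nu$ be the image of the product of $\nu_{t+1}$ and the law of $N$ under the map $(b,N)\mapsto\sqrt\lambda b+\rho N$. Then $q_t'(z)=D_t+\bar\nu((-\infty,z])$. We obtain $\nu_t$ by moving the mass of $\bar\nu$ below $b_t$ to $b_t$ and adding mass $D_t$ at $b_t$. Since $b_t\le0$, the move does not increase the second moment. Therefore

$$\int b^2\,d\nu_t\le\int b^2\,d\nu_{t+1}+R+D_t\Lambda^2,$$

and summing over the time periods gives $\int b^2\,d\nu_t\lesssim R$.

Subadditivity, homogeneity and the Lipschitz property in $x$ follow from the integral representation. The function $U_t(x,\cdot)$ is convex and is minimized at zero, so it is nondecreasing. For $v\ge0$, subadditivity gives

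$$U_t(x,s+v)-U_t(x,s)\le v\,u_t(0)\le vR_t\psi(0)\le0.4R_tv .\qquad□$$

*Proof of Lemma 4.* Equation (9) was proved above. Differentiating it gives

$$q_t''=\rho^{-1}\int\phi(a)\,d\nu_{t+1},\qquad q_t'''=-\rho^{-2}\int a\phi(a)\,d\nu_{t+1}.$$

We proceed by backward induction from $\eta_\tau=0$. Given $\eta_{t+1}$, substituting these derivatives and $z=\rho a+\sqrt\lambda b$ into (8) gives (10). By dominated convergence, $p_t(z)\to0$ as $z\to-\infty$. Let $\eta_t$ have an atom of size $p_t(b_t)$ at $b_t$ and density $p_t'$ on $(b_t,\infty)$. This measure represents $w_t$.

Let $\omega(z)=\sqrt{1+z^2}$ and $I_t=\int\omega\,d|\eta_t|$. We have $|p_t(b_t)|\le\int_{-\infty}^{b_t}|p_t'|$, and $\omega(z)\ge\omega(b_t)$ for $z\le b_t$. Hence $I_t\le\int\omega|p_t'|\,dz$. Differentiating (10) and changing variables from $z$ to $a$, we obtain, for an absolute constant $C$,

$$\int\omega|p_t'|\,dz\le C\int(1+b^2)\,d\nu_{t+1}+\int\lambda\,\mathbb E\omega(\sqrt\lambda b+\rho N)\,|\eta_{t+1}|(db).$$

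By Jensen's inequality and $\lambda(2-\lambda)\le1$,

$$\lambda\,\mathbb E\omega(\sqrt\lambda b+\rho N)\le\lambda\sqrt{2-\lambda+\lambda b^2}\le\omega(b).$$

Therefore $\int\omega|p_t'|\,dz\le C\int(1+b^2)\,d\nu_{t+1}+I_{t+1}$. Summing over the time periods and using Lemma 3, we get $I_t\le\int\omega|p_t'|\,dz\lesssim R$. This also gives $\|p_t\|\lesssim R$. Finally, the derivative of (10) satisfies

$$\|p_t'\|\le\frac C\rho\Big(\int(1+|b|)\,d\nu_{t+1}+I_{t+1}\Big)\lesssim R .\qquad□$$

## Appendix D: Proofs of the Policy Guarantees

We say that a policy *errs* at a state if it continues while $Q_t\le0$ or stops while $Q_t>0$. Checking the four cases gives

$$V_t-V_t^j=|Q_t|\,\mathbf 1(\text{policy }j\text{ errs})+(Q_t-Q_t^j)\,\mathbf 1(\text{policy }j\text{ continues}). \tag{D.1}$$

Since $Q_t-Q_t^j=\mathbb E\{V_{t+1}-V_{t+1}^j\}$, iterating (D.1) yields

$$0\le Q_t-Q_t^j\le\sum_{\ell=t+1}^\tau\mathbb E\{|Q_\ell(\boldsymbol\theta_\ell)|\,\mathbf 1(\text{policy }j\text{ errs at }\boldsymbol\theta_\ell)\}, \tag{D.2}$$

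where $\boldsymbol\theta_\ell$ follows (1) without stopping.

*Proof of Proposition 3.* We show that

$$\text{if policy }0\text{ errs, then }|Q_t|\lesssim\bar k\min\{1,\varepsilon_t\}. \tag{D.3}$$

The rule (12) continues if and only if

$$B:=s\,q_t'(b_t)(z-b_t)+g\,p_t(b_t)>0 .$$

Let $\kappa=|g|\,\|p_t\|/(sD_t)$, which satisfies $\kappa\lesssim\varepsilon$. If $|z-b_t|>\kappa$, then $q_t'\ge D_t$ implies that both $B$ and $\hat Q_t$ have the sign of $z-b_t$. If $|z-b_t|\le\kappa$, then

$$|\hat Q_t|\le sR\kappa+|g|\,\|p_t\|\lesssim\bar k,\qquad|\hat Q_t-B|\le\tfrac12s\|q_t''\|\kappa^2+|g|\,\|p_t'\|\kappa\lesssim\bar k\varepsilon .$$

So, whenever exactly one of $B$ and $\hat Q_t$ is positive, $|\hat Q_t|\lesssim\bar k\min\{1,\varepsilon\}$.

If the policy errs, then either this case occurs or exactly one of $\hat Q_t$ and $Q_t$ is positive. In the latter case, $|Q_t|\le|Q_t-\hat Q_t|$. In both cases, Proposition 2 gives (D.3). Since $\varepsilon_\ell(\boldsymbol\theta_\ell)\le\varepsilon_t(\boldsymbol\theta)$ on every sample path and $\tau\le\Lambda$, the result follows from (D.1) and (D.2). □

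*Proof of Proposition 4.* Suppose that $\varepsilon_t\le1$ and $\ell>t$. By Proposition 1, the event $|Q_\ell|\le\bar k$ implies $|s_\ell\,q_\ell(x/s_\ell)|\le(1+2\Lambda^2)\bar k$. Conditioning on $\boldsymbol\theta_{\ell-1}$ and using (7) together with $\varepsilon_{\ell-1}\le\varepsilon_t$, we see that this event has probability $\lesssim\varepsilon_t$. We can therefore choose $\Theta=C\Lambda^C\ge1$ such that the bound in (D.3) is at most $\Theta\bar k\varepsilon_t$ and, whenever $\varepsilon_t\le1$,

$$\sum_{\ell=t+1}^\tau\mathbb P\{|Q_\ell(\boldsymbol\theta_\ell)|\le\bar k\}\le\Theta\varepsilon_t. \tag{D.4}$$

We prove by induction on $j$ that, at every time period and state with $\Theta\varepsilon_t\le1$, an error of policy $j$ implies $|Q_t|\le\bar k(\Theta\varepsilon_t)^{j+1}$. For $j=0$, this is (D.3).

Suppose that the claim holds for $j$. Since $\varepsilon$ does not increase along sample paths, every later error of policy $j$ has $|Q_\ell|\le\bar k(\Theta\varepsilon_t)^{j+1}\le\bar k$. By (D.2) and (D.4),

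$$Q_t-Q_t^j\le\bar k(\Theta\varepsilon_t)^{j+2},$$

and (D.1) then gives $V_t-V_t^j\le2\bar k(\Theta\varepsilon_t)^{j+1}$.

Since $Q_t^j\le Q_t$, policy $j+1$ errs only when $Q_t^j\le0<Q_t$. In that case, $|Q_t|\le Q_t-Q_t^j\le\bar k(\Theta\varepsilon_t)^{j+2}$, which is the claim for $j+1$. □
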